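\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bJ}{\mathbf J}
\newcommand{\D}{\mathcal D}

\begin{document}

\begin{center}
{\bf REAL ROOTS OF RANDOM POLYNOMIALS WITH LATTICE COEFFICIENTS:}\\
{\bf UNIVERSALITY AT EXPONENTIALLY SMALL SCALES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider a Kac polynomial whose $n$ coefficients are independent copies of a centred lattice random variable of unit variance and Shannon entropy $H$, shifted by $a/\sqrt n$. Within distance $O(1/n)$ of the point $t=1$ its real roots have a universal limiting density, although their mean distribution is purely atomic for every $n$. We study the resolution at which the atoms become visible. Count the roots in bins of width $e^{-hn}$. If $h<H$, then for almost every $a$ the histogram converges in $L^1$ to the universal density. If $h>H$, then for every $a$ it is asymptotically singular to that density. If $h<H/2$, convergence holds for every $a$, in particular for coefficients $\pm1$. The same statements hold for the $l$-point correlation functions away from the diagonal, with $H/l$ in place of $H$ and a polynomial mean profile of degree less than $l$ in place of $a$. The proof combines Fourier decoupling with a new fact about integer polynomials: at most points near $1$, no such polynomial of bounded height is exponentially small together with a large fixed number of its derivatives.
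\end{abstract}

\section{Introduction}

The real roots of random polynomials have been counted since the work of Bloch and P\'olya \cite{BP}, Littlewood and Offord \cite{LO} and Kac \cite{Kac}. Much of the recent activity concerns universality, that is, the extent to which the roots forget the distribution of the coefficients \cite{TV,DNV,NV,DNO}.

For the polynomial
\begin{equation}
f_n(t)=c_0+c_1t+\dots+c_{n-1}t^{n-1}
\end{equation}
with independent, identically distributed coefficients, the real roots accumulate at $t=\pm1$. Aldous and Fyodorov \cite{AF} examined the window $t=e^{-v/n}$ with $v$ bounded, for coefficients of unit variance and mean $a/\sqrt n$. The limiting density of roots that they found can be written as
\begin{equation}\label{AFdens}
p_0(v)=\frac1{2\pi}\sqrt{\frac1{v^2}-\frac1{\sinh^2v}},\qquad
p_a(v)=\frac{e^{-a^2\mathfrak m(v)^2/2}}{\sqrt{2\pi}}\;\E\big|\pi p_0(v)Z+a\,\mathfrak m'(v)\big|,
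\end{equation}
where $\mathfrak m(v)=\sqrt{(2/v)\tanh(v/2)}$ and $Z$ is standard normal. They argued that this profile is shared by all coefficient laws of finite variance, by inserting a local central limit theorem for $(f_n,f_n')$ into the Kac--Rice formula.

For discrete coefficients, such as random signs, neither $(f_n,f_n')$ nor the roots have a density. The conclusion survives as a statement about weak convergence, but the argument of \cite{AF} suggests something stronger: the roots should be spread according to (\ref{AFdens}) even under high magnification. There is an evident limit to this. If the coefficients have entropy $H$, there are only about $e^{Hn}$ typical polynomials, and their roots cannot fill more bins than that. The Gaussian comparisons known to us stop far earlier, at scales that are negative powers of $n$ \cite{KS,TV,CN,MY}.

We show that, for lattice coefficients and almost every $a$, the counting obstruction is the only one on the exponential scale: the density (\ref{AFdens}) is correct in $L^1$ at every resolution $e^{-hn}$ with $h<H$. For a prescribed value of $a$, such as $a=0$, we prove this for $h<H/2$. We also treat the correlation functions of Bleher and Di \cite{BD}, whose study in this window was proposed in \cite{AF}.

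\section{Resolution and Universality}

Throughout, $\xi,\xi_0,\xi_1,\dots$ are independent and identically distributed, with mean $0$, variance $1$ and values in a lattice $b+\lambda\Z$, $\lambda>0$. Their entropy
\[
H=-\sum_x\PP(\xi=x)\log\PP(\xi=x)
\]
is positive and finite. Fix $l\ge1$, and let $\mathcal M_l\cong\R^l$ be the space of real polynomials of degree less than $l$. For $\mu\in\mathcal M_l$ put
\[
c_j=\xi_j+n^{-1/2}\mu(j/n).
\]
A constant profile $\mu=a$ gives the model of \cite{AF}, and for $l=1$ there are no others. Write
\[
F_n(v)=n^{-1/2}f_n(e^{-v/n})=X_n(v)+M_n(v),\qquad X_n(v)=n^{-1/2}\sum_{j<n}\xi_je^{-vj/n},
\]
so that $M_n=\E F_n$. The limiting function is $F=X+M$, where
\[
X(v)=\int_0^1e^{-vu}\,dW(u),\qquad M(v)=\int_0^1e^{-vu}\mu(u)\,du
\]
and $W$ is Brownian motion.

For $\bv=(v_1,\dots,v_l)$ we write $X(\bv)=(X(v_1),\dots,X(v_l))$, and likewise for other functions. If the $v_i$ are distinct, $(X(\bv),X'(\bv))$ is a nondegenerate Gaussian vector. Denote its density by $\D_\bv(\by,\bx)$. The $l$-point correlation function of the real zeros of $F$ is
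\begin{equation}\label{rho}
\rho(\bv)=\int_{\R^l}|x_1\cdots x_l|\;\D_\bv\big(-M(\bv),\bx-M'(\bv)\big)\,d\bx .
\end{equation}
For $l=1$ it equals (\ref{AFdens}).

Let $N_n(I)$ be the number of zeros of $F_n$ in $I$, taken to be $0$ if $F_n\equiv0$. Fix $h>0$, put $w=e^{-hn}$, and let $I(v)$ be the bin $[kw,(k+1)w)$, $k\in\Z$, that contains $v$. The \emph{histogram} of the roots is
\[
\rho_{n,h}(\bv)=w^{-l}\,\E\prod_{i=1}^lN_n\big(I(v_i)\big).
\]
Finally, fix disjoint compact intervals $J_1,\dots,J_l$ and put $\bJ=J_1\times\dots\times J_l$.

\begin{thm}\label{main}
Let $\xi$ be lattice valued, with mean $0$, variance $1$ and entropy $H$. Put $\mathcal E_n=\int_\bJ|\rho_{n,h}-\rho|\,d\bv$.
\begin{enumerate}
\item[(a)] If $lh<H$, then $\mathcal E_n\to0$ for Lebesgue almost every $\mu\in\mathcal M_l$.
\item[(b)] If $lh<H/2$, then $\mathcal E_n\to0$ for every $\mu\in\mathcal M_l$.
\item[(c)] If $lh>H$, then $\mathcal E_n\to2\int_\bJ\rho\,d\bv$ for every $\mu\in\mathcal M_l$.
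\end{enumerate}
\end{thm}

Behind this lies a local limit theorem of the kind invoked in \cite{AF}.

\begin{thm}\label{llt}
Let $\xi$ be as above and let $lh<H$. For all bounded boxes $A,B\subset\R^l$,
\[
\int_\bJ\int_{\R^l}\Big|w^{-l}\,\PP\big(X_n(\bv)\in\by+wA,\ X_n'(\bv)\in B\big)-|A|\int_B\D_\bv(\by,\bx)\,d\bx\Big|\,d\by\,d\bv\to0 .
\]
\end{thm}

We first show that, at most points, a bounded number of Taylor coefficients suffices to distinguish all polynomials with bounded integer coefficients. On a very short interval these polynomials therefore become a separated family of curves of bounded degree. Decoupling shows that such a family has almost no component at frequency $R$ once it has appreciably more than $R$ members. Summing over frequencies gives Theorem \ref{llt}, and we then pass from values to roots.

The letters $c,C$ denote positive constants that may depend on all fixed data.

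\subsection{Integer polynomials are rarely flat}

\begin{prop}\label{flat}
For $0<\varepsilon\le1$ and $K\ge1$ there is an integer $k$ with the following property. Fix $L\ge1$. Let $E_m$ be the set of real $t$ with $|t-1|\le L/m$ for which some nonzero $Q\in\Z[z]$, of degree less than $m$ and with coefficients in $[-K,K]$, satisfies
\begin{equation}\label{jet}
|Q^{(i)}(t)|<e^{-\varepsilon m}\qquad(0\le i\le k).
\end{equation}
Then $|E_m|\le3m^{-10}$ for all large $m$.
\end{prop}

The idea is that if such polynomials existed at many points, their short sums would be too numerous to have small integer coefficients.

We use two published results. First, a polynomial $Q$ as above has a zero of order $O_K(\sqrt m)$ at $1$ \cite{BEK}. Second, a nonzero algebraic number of degree less than $m$ that is not a root of unity has Mahler measure at least $\exp(c\log^{-3}m)$ \cite{Dob}. The Mahler measure is multiplicative, and that of $Q$ is at most $K\sqrt m$. So every zero of $Q$ other than $0$ and the roots of unity has multiplicity $O(\log^4m)$.

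\begin{proof}
Take $k$ large in terms of $\varepsilon$ and $K$, and suppose that the bound fails for some large $m$. The set $E$ of $t\in E_m$ with $|t-1|\ge m^{-10}$ then has measure at least $m^{-10}$. For $t\in E$ let $Q_t$ be the first polynomial in a fixed list that satisfies (\ref{jet}).

Let $\Phi_t(u)$ be the mean of $\log|Q_t|$ on the circle $|z-t|=e^{-u}$, and let $\kappa_t(u)$ be the number of zeros strictly inside that circle. If $q_*$ is the leading coefficient of $Q_t$, Jensen's formula reads
\[
\Phi_t(u)=\log|q_*|+\sum_{Q_t(z)=0}\max(-u,\log|t-z|).
\]
Thus $\Phi_t'=-\kappa_t$ almost everywhere.

\medskip\noindent\emph{Step 1: few zeros are very close to $t$.} We show that, with $u_0=m/\log^{10}m$,
\begin{equation}\label{step1}
\kappa_t(u_0)\le\log^{10}m,\qquad\Phi_t(u_0)\ge-o(m),
\end{equation}
uniformly in $t\in E$.

On the disc $|z-1|\le20L/m$ we have $\log|Q_t|\le C_1\log m$. The first nonzero Taylor coefficient of $Q_t$ at $1$ is an integer and has index $O(\sqrt m)$. Hence the mean of $\log|Q_t|$ on $|z-1|=L/m$ is at least $-C\sqrt m\log m$.

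Consider the Poisson integral of $C_1\log m-\log|Q_t|$ in the disc $|z-t|<4L/m$. It is nonnegative and lies below this superharmonic function. Its value at $1$ is therefore $O(\sqrt m\log m)$, and by Harnack's inequality so is its value at $t$. Thus $\Phi_t(\log(m/4L))\ge-C\sqrt m\log m$. By comparison with the circle $e$ times larger, this disc contains $O(\sqrt m\log m)$ zeros. It follows that
\begin{equation}\label{start}
\Phi_t(11\log m)\ge-C\sqrt m\log^2m .
\end{equation}

Now let $11\log m\le u\le u_0$, and let $z_1,\dots,z_r$ be the distinct zeros of $Q_t$ in $|z-t|<e^{-u}$. The squarefree part of $Q_t$ has Mahler measure at most $K\sqrt m$, and its discriminant is a nonzero integer. In the Vandermonde determinant of its zeros, replace the row of $z_i$, $i\le r$, by the divided difference at $z_1,\dots,z_i$. This extracts the factor $\prod_{i<i'\le r}(z_i-z_{i'})$, and the new $i$th row has entries $O(m^{i-1})$. Hadamard's inequality gives
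\[
1\le(2me^{-u})^{r(r-1)/2}\,m^{Cm},\qquad\text{so that}\qquad r\le C\sqrt{m\log m/u}.
\]
A root of unity of degree less than $m$ has order at most $2m^2$. If it is not real, it lies at least $m^{-2}$ from the real axis. As $|t-1|\ge m^{-10}$, no $z_i$ is a root of unity or $0$. Therefore
\[
\kappa_t(u)\le C\log^4m\,\sqrt{m\log m/u}.
\]
The integral of this bound up to $u_0$ is $O(m/\sqrt{\log m})$. Together with (\ref{start}) this proves (\ref{step1}).

\medskip\noindent\emph{Step 2: on many scales, $Q_t$ resembles a high power of $z-t$.} Suppose that $u\ge u_0$ and $\kappa=\kappa_t(u)\le k$. Write $Q_t=Q_1Q_2$, where $Q_1$ is monic and carries the $\kappa$ zeros in $|z-t|<e^{-u}$. The $i$th Taylor coefficient of $Q_2(t)/Q_2(z)$ at $t$ has modulus at most $(me^u)^i$. Comparing the coefficients of $(z-t)^\kappa$ in $Q_1=Q_t/Q_2$, and using (\ref{jet}), we get
\[
e^{\Phi_t(u)}=e^{-\kappa u}|Q_2(t)|\le(k+1)m^ke^{-\varepsilon m}.
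\]
By (\ref{step1}), this forces $\int_{u_0}^u\kappa_t\ge\varepsilon m-o(m)$. Consequently there is $u^*\le2m$ such that
\[
\int_{u_0}^{u^*}\kappa_t(u)\,du=\varepsilon m/2,\qquad\kappa_t>k\ \text{ on }[u_0,u^*].
\]

We may assume $\varepsilon\sqrt k\ge8$, so that $\sum_{i\ge0}(2^ik)^{-1/2}<\varepsilon/2$. Then, for some $\nu=2^ik\le\log^{10}m$, the integral of $\kappa_t$ over the interval
\[
U=\{u\in[u_0,u^*]:\nu<\kappa_t(u)\le2\nu\}
\]
is at least $m/\sqrt\nu$. In particular $|U|\ge m/(2\nu^{3/2})$. Put
\[
\Lambda=m/\nu^3,\qquad\Delta=2\Lambda/\nu,\qquad G=\lfloor\nu^{5/2}/10\rfloor,\qquad s=\lfloor\nu/4\rfloor .
\]
The interval $U$ contains at least $\nu^{5/2}/4-1$ multiples of $\Delta$. At most $(\nu+1)^2$ of them are within $\Lambda$ of an endpoint of $U$ or of a jump of $\kappa_t$ in $U$. So there are $u_1<\dots<u_G$ in $U\cap\Delta\Z$ such that $\kappa_t$ is constant on each $[u_g-\Lambda,u_g+\Lambda]$. We take the smallest admissible $\nu$ and $u_g$.

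Put $r_g=e^{-u_g}$ and $\kappa_g=\kappa_t(u_g)$. Then $Q_t$ has $\kappa_g$ zeros within $r_ge^{-\Lambda}$ of $t$, and all its other zeros are at distance at least $r_ge^{\Lambda}$. Expanding the product over the zeros on the circle $|z-t|=2r_g$, and using the maximum principle, gives
\begin{equation}\label{model}
Q_t(z)=b_{t,g}\Big[\Big(\frac{z-t}{r_g}\Big)^{\kappa_g}+O\big(4^\nu me^{-\Lambda}\big)\Big]\qquad(|z-t|\le2r_g),
\end{equation}
where $|b_{t,g}|=e^{\Phi_t(u_g)}$.

\medskip\noindent\emph{Step 3: choice of points.} In the rest of the proof, $\Theta$ denotes quantities bounded by $\exp(\log^Cm)$, which may change from line to line. Since $\Lambda\ge m/\log^{30}m$, we have $\Theta=e^{o(\Lambda)}$.

The data $\nu$ and $(u_g,\kappa_g,\lfloor\Phi_t(u_g)\rfloor)_{g\le G}$ take at most $\Theta$ values. Replace $E$ by a measurable subset of measure at least $1/\Theta$ on which they are constant, and write $\Phi_g=\lfloor\Phi_t(u_g)\rfloor$.

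Let $\eta=|E|/(2G)$. For each $g$, tile the line by intervals of length $r_g$. The tiles in which $E$ has density less than $\eta$ contain a part of $E$ of measure at most $\eta$. Hence there is a point $t_0$ such that
\[
|E\cap[t_0-r_g,t_0+r_g]|\ge\eta r_g\qquad\text{for all }g\le G .
\]
Remove from this intersection the points within $\eta r_g/4$ of $t_0$. Cut the rest into $2s$ consecutive parts of equal measure, and keep every other part. In each part kept, choose a maximal $r_ge^{-\Lambda/2}$-separated set. We obtain sets $T_{g,1},\dots,T_{g,s}$, each with at least $e^{\Lambda/3}$ points, lying at distance at least $r_g/\Theta$ from each other and from $t_0$.

\medskip\noindent\emph{Step 4: the sums are distinct.} We claim that the map
\begin{equation}\label{summap}
(t_{g,j})\in\prod_{g\le G}\prod_{j\le s}T_{g,j}\ \longmapsto\ \sum_{g,j}Q_{t_{g,j}}
\end{equation}
is injective. For $0\le i<2s$ define the linear functional
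\[
\mathcal L_{g,i}Q=e^{-\Phi_g}\binom{\kappa_g}{i}^{-1}\frac{r_g^{\,i}}{i!}\,Q^{(i)}(t_0).
\]
If $t\in T_{g,j}$, then (\ref{model}) and Cauchy's estimate on $|z-t_0|\le r_g$ give
\begin{equation}\label{own}
\mathcal L_{g,i}Q_t=\beta_t\zeta_t^{\,i}+O(\Theta e^{-\Lambda}),\qquad\zeta_t=\frac{r_g}{t_0-t},\quad\beta_t=e^{-\Phi_g}b_{t,g}\zeta_t^{-\kappa_g}.
\end{equation}
Here $1\le|\zeta_t|\le\Theta$ and $|\beta_t|\ge1/\Theta$.

If instead $t\in T_{g',j}$ with $g'>g$, apply (\ref{model}) and Cauchy's estimate at the scale $r_{g'}$. Since $\kappa_t>\nu$ on $[u_g,u_{g'}]$ and $i\le\nu/2$,
\begin{equation}\label{later}
|\mathcal L_{g,i}Q_t|\le\Theta\,e^{\Phi_t(u_{g'})-\Phi_g+i(u_{g'}-u_g)}\le\Theta e^{-\nu\Delta/2}=\Theta e^{-\Lambda}.
\end{equation}

Suppose that two different tuples have the same sum, and let $g$ be the first level at which they differ. Denote their entries at this level by $t_j$ and $t_j'$, numbered so that $t_1\ne t_1'$. The earlier levels cancel. By (\ref{own}) and (\ref{later}),
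\[
\sum_{j\le s}\big(\beta_{t_j}\zeta_{t_j}^{\,i}-\beta_{t'_j}\zeta_{t'_j}^{\,i}\big)=O(\Theta e^{-\Lambda})\qquad(0\le i<2s).
\]
Combine these relations using the coefficients of the polynomial
\[
\Pi(\zeta)=(\zeta-\zeta_{t_1'})\prod_{j=2}^s(\zeta-\zeta_{t_j})(\zeta-\zeta_{t_j'}),
\]
which are bounded by $\Theta$. The result is $|\beta_{t_1}\Pi(\zeta_{t_1})|\le\Theta e^{-\Lambda}$. On the other hand $|\zeta_t-\zeta_{t'}|\ge|t-t'|/r_g$, so the separation in Step 3 gives $|\beta_{t_1}\Pi(\zeta_{t_1})|\ge e^{-\Lambda/2}/\Theta$. This is impossible for large $m$, and the claim follows.

The sums in (\ref{summap}) have integer coefficients of modulus at most $KsG$. For large $k$ we conclude that
\[
e^{m\sqrt\nu/200}\le e^{sG\Lambda/3}\le(2KsG+1)^m\le(K\nu^4)^m .
\]
This fails for every $\nu\ge k$ if $k$ is large enough in terms of $K$.
\end{proof}

\subsection{A smoothing estimate}

We use the decoupling theorem of Bourgain, Demeter and Guth \cite{BDG}, see also \cite{GLYZ}, in the following form. Let $j\ge1$, $p\ge j(j+1)$, $\eta>0$ and $C_0\ge1$. Suppose that $\phi_1,\dots,\phi_N\in L^p(\R^j)$, and that $\widehat{\phi_i}$ is supported within $C_0N^{-j}$ of the arc
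\[
\{(x,x^2,\dots,x^j):(i-1)/N\le x\le i/N\}.
\]
Then
\begin{equation}\label{dec}
\Big\|\sum_i\phi_i\Big\|_p^p\le C_*N^{p-1-j(j+1)/2+\eta}\sum_i\|\phi_i\|_p^p,
\end{equation}
where $C_*$ does not depend on $N$. This is the $\ell^2$ decoupling inequality at or above the critical exponent, followed by H\"older's inequality. For $j=1$ it follows from orthogonality and interpolation.

The next lemma is a discrete version of the local smoothing estimates of \cite{CGY,GGW}. We include a proof, which passes from a curve to a cone in the manner of Pramanik and Seeger \cite{PS}.

\begin{lem}\label{smooth}
Let $d\ge1$, $p=d(d+1)$, $\eta>0$, $R\ge1$ and $\gamma(x)=(1,x,\dots,x^d)$. Let $g\in L^p([0,1]\times\R)$, and suppose that each $g(x,\cdot)$ has Fourier support in $R\le|\theta|\le4R$. Put
\[
Tg(\alpha)=\int_0^1g\big(x,\alpha\cdot\gamma(x)\big)\,dx .
\]
Then, for every $R^{-1}$-separated subset $\mathcal A$ of the unit ball of $\R^{d+1}$,
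\[
\sum_{\alpha\in\mathcal A}|Tg(\alpha)|^p\le C_{d,\eta}R^{1+\eta}\|g\|_p^p .
\]
\end{lem}

\begin{proof}
Fix a large integer $N$. After a smooth partition of unity in $\theta$, at the cost of a factor depending on $N$, we may assume that the frequencies satisfy $|\theta/\theta_0-1|\le N^{-d}$ for some $\theta_0$ with $|\theta_0|\ge R$.

Choose a Schwartz function $\varpi$ with $|\varpi|\ge1$ on the unit ball and Fourier support in the unit ball. For an interval $I\subset[0,1]$ put $\phi_I=\varpi\,T(g1_{I\times\R})$. Its Fourier support lies within distance $1$ of the points $\theta\gamma(x)$, $x\in I$.

Let $I=[x_0,x_0+\ell]$, and let $j\le d$ satisfy $R\ell^j\ge N^j$. There is a surjective linear map $\R^{d+1}\to\R^j$ that sends $\theta\gamma(x_0+\ell x)$ to $(\theta/\theta_0)(x,\dots,x^j)$. Its norm is at most $C_d/(R\ell^j)\le C_dN^{-j}$. By a linear change of variables and Fubini's theorem, (\ref{dec}) therefore applies to the splitting of $\phi_I$ over the $N$ equal subintervals of $I$.

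Put $\Gamma=\log_NR$. Starting from $[0,1]$, make $\lfloor\Gamma\rfloor$ successive splittings, using $j_i=\min(d,\lfloor\Gamma/i\rfloor)$ at the $i$th. Since
\[
\sum_i\frac{j_i(j_i+1)}2=\sum_{j=1}^dj\lfloor\Gamma/j\rfloor\ge d\Gamma-d^2,
\]
we obtain
\[
\|\phi_{[0,1]}\|_p^p\le C_NC_*^{\Gamma}R^{p-1-d+\eta}\sum_I\|\phi_I\|_p^p,
\]
where the final intervals have length at most $N/R$. H\"older's inequality in $x$, followed by integration in the first coordinate of $\alpha$, gives $\|\phi_I\|_p^p\le C|I|^{p-1}\|g1_{I\times\R}\|_p^p$. Choose $N$ so large that $C_*^\Gamma\le R^\eta$. Then
\[
\|\phi_{[0,1]}\|_p^p\le CR^{-d+2\eta}\|g\|_p^p .
\]
Finally, $\phi_{[0,1]}$ has Fourier support in a ball of radius $CR$. The Plancherel--P\'olya inequality gives $\sum_{\alpha\in\mathcal A}|\phi_{[0,1]}(\alpha)|^p\le CR^{d+1}\|\phi_{[0,1]}\|_p^p$. As $\eta$ is arbitrary, the lemma follows.
\end{proof}

Fix an even Schwartz function $\chi$ on $\R$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_R(y)=R\chi(Ry)$ and $\psi_R=\chi_{2R}-\chi_R$. Let $J$ be a compact interval containing all the $J_i$ in its interior.

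\begin{lem}\label{piece}
Fix $0<h_1<h_2$ and $K\ge1$. There is $c>0$ such that the following holds for all large $m$, all $\beta\in[0,1]$ and all $\tau\in[1/5,1]$. Let $\mathcal P$ be the set of functions
\[
P(v)=\sum_{i<m}x_ie^{-(\beta+\tau i/m)v},\qquad x_i\in\Z\cap[-K,K].
\]
There is a set $\mathcal B=\mathcal B(m,\beta,\tau)\subset J$ with $|\mathcal B|\le m^{-2}$ such that
\[
\int_{J\setminus\mathcal B}\int_\R\Big|\sum_{P\in\mathcal P}\pi_P\,e^{\ii\omega P'(v)}\psi_R\big(y-P(v)\big)\Big|\,dy\,dv\le e^{-cm}
\]
whenever $e^{h_1(m-1)}\le R\le e^{h_1m}$, $\omega\in[-1,1]$, and the complex weights satisfy $\sum|\pi_P|\le1$ and $\max|\pi_P|\le e^{-h_2m}$.
\end{lem}

\begin{proof}
Apply Proposition \ref{flat} with $\varepsilon=\min(1,h_1/3)$, height $2K$ and $L$ large in terms of $J$. Let $\mathcal B$ be the set of $v\in J$ with $e^{-\tau v/m}\in E_m$. It is relatively open and has measure $O(m^{-9})$. For $v_0\in J\setminus\mathcal B$ and distinct $P,\tilde P\in\mathcal P$, the chain rule gives
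\begin{equation}\label{sep}
\max_{i\le k}|P^{(i)}(v_0)-\tilde P^{(i)}(v_0)|\ge c\,m^{-k}e^{-h_1m/3}.
\end{equation}

Put $\ell=e^{-h_1m/(3k)}$ and $d=6k$. Cover $J\setminus\mathcal B$ by nonoverlapping intervals $[v_0,v_0+\ell]$ with $v_0\in J\setminus\mathcal B$. It suffices to bound the average of the inner integral over one such interval.

Write $v=v_0+\ell x$. Replace $e^{\ii\omega P'(v)}$ by its value at $v_0$, which we absorb into $\pi_P$. Replace $P(v)$ by its Taylor polynomial $\alpha_P\cdot\gamma(x)$ of degree $d$. All derivatives of $P$ are $O(m)$, so the total error is $O(m\ell+Rm\ell^{d+1})$, which is exponentially small. By (\ref{sep}), the vectors $\alpha_P$ are at mutual distance at least $c\,m^{-k}e^{-2h_1m/3}\ge1/R$.

Divide $y$ and the $\alpha_P$ by $C_0m$, and put $\tilde R=C_0mR$. For suitable $C_0$ the $\alpha_P$ now form an $\tilde R^{-1}$-separated subset of the unit ball, and $|\alpha_P\cdot\gamma(x)|\le1$. The region $|y|>2$ contributes $O(1/\tilde R)$. By duality, the rest equals $\sum_P\pi_PTg(\alpha_P)$. Here $g$ is the convolution in $y$ of $\psi_{\tilde R}$ with a function bounded by $1$ and supported in $[0,1]\times[-2,2]$, so that $\|g\|_p\le C$. H\"older's inequality and Lemma \ref{smooth} give
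\[
\sum_P|\pi_P|\,|Tg(\alpha_P)|\le\Big(e^{-h_2m}\sum_P|Tg(\alpha_P)|^p\Big)^{1/p}\le C\big(e^{-h_2m}\tilde R^{1+\eta}\big)^{1/p}.
\]
This is exponentially small when $(1+\eta)h_1<h_2$.
\end{proof}

\subsection{The local limit theorem}

We shall need Theorem \ref{llt} for each half of the polynomial as well as for the whole. Let $S$ be one of the intervals $[0,1)$, $[0,\frac12)$, $[\frac12,1)$. Define $X_n^S$, $X^S$ and $\D^S_\bv$ by restricting sums to $j/n\in S$ and integrals to $u\in S$. Let $\Omega^S$ be the event that $|\xi_j|\le n$ whenever $j/n\in S$. Its probability tends to $1$. For bounded boxes $A,B\subset\R^l$ put
\begin{align*}
U_n^S(\bv,\by)&=w^{-l}\,\PP\big(\Omega^S,\ X^S_n(\bv)\in\by+wA,\ (X^S_n)'(\bv)\in B\big),\\
U^S(\bv,\by)&=|A|\int_B\D^S_\bv(\by,\bx)\,d\bx .
\end{align*}

\begin{prop}\label{blocks}
Let $lh<|S|H$.
\begin{enumerate}
\item[(i)] $U^S_n\to U^S$ in $L^1(\bJ\times\R^l)$.
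\item[(ii)] For almost every $\mu\in\mathcal M_l$, we have $U^S_n(\bv,-M_n(\bv))\to U^S(\bv,-M(\bv))$ in measure on $\bJ$.
\end{enumerate}
\end{prop}

Removing $\Omega^S$ changes $U_n^S$ by $o(1)$ in $L^1$, so (i) implies Theorem \ref{llt}.

\begin{proof}
We drop the superscript $S$. For $\omega$ in a bounded subset of $\R^l$ put
\[
V_R(\bv,\by)=\E\Big[e^{\ii\omega\cdot X_n'(\bv)}\prod_{i=1}^l\chi_R\big(y_i-X_n(v_i)\big);\ \Omega\Big].
\]

\noindent\emph{Low frequencies.} Fix $\bv$ with distinct nonzero coordinates, and an integer $\sigma\ge1$. We claim that
\begin{equation}\label{low}
\big|\E\big[e^{\ii\omega\cdot X_n'(\bv)+\ii\theta\cdot X_n(\bv)};\Omega\big]\big|\le Ce^{-c\min(|\theta|^2,\,n)}\qquad(|\theta|\le n^\sigma),
\end{equation}
and that the same holds without $\Omega$.

Let $\|\cdot\|$ denote distance to $\Z$, and let $2\pi\varkappa$ be the distance between two atoms of $\xi$. The characteristic function of $\xi$ at $x$, with or without truncation, has modulus at most $e^{-c\|\varkappa x\|^2}$. The term in $\omega$ changes each argument by $O(n^{-1/2})$, which affects only the constants. With $t_i=e^{-v_i/n}$, it is therefore enough to show that
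\[
\Sigma(\vartheta):=\sum_{j/n\in S}\Big\|\sum_i\vartheta_it_i^j\Big\|^2\ge cn\min(|\vartheta|^2,1)\qquad(|\vartheta|\le n^\sigma).
\]
If $|\vartheta|$ is at most a small constant $c_1$, all the inner sums lie in $[-\frac12,\frac12]$. The bound then follows from the linear independence of the functions $e^{-v_iu}$, even if $j/n$ is confined to the first half of $S$.

If $|\vartheta|>c_1$, put $d=\sigma+1$ and $\vartheta_i^{(q)}=\vartheta_i(1-t_i^q)^d$. For integers $1\le q\le n/(8d)$ we have $|\vartheta^{(q)}|\asymp|\vartheta|(q/n)^d$, so some such $q$ satisfies $c\le|\vartheta^{(q)}|\le c_1$. The identity
\[
\sum_i\vartheta_i^{(q)}t_i^j=\sum_{r=0}^d(-1)^r\binom dr\sum_i\vartheta_it_i^{j+rq}
\]
and the previous case give $\Sigma(\vartheta)\ge cn$. This proves (\ref{low}).

Put $R_0=n^\sigma$. Fourier inversion, the central limit theorem and (\ref{low}), used with $\sigma+1$, show that
\begin{equation}\label{lowlim}
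V_{R_0}(\bv,\by)\to\int e^{\ii\omega\cdot\bx}\D_\bv(\by,\bx)\,d\bx
\end{equation}
uniformly in $\by$ and boundedly in $\omega$.

\medskip\noindent\emph{High frequencies.} Choose $h',h_1,h_2$ with
\[
h<h'<|S|h_1,\qquad lh_1<h_2<H .
\]
For a finite set $\mathcal X$ of atoms of $\xi$, put $\iota(x)=-\log\PP(\xi=x\mid\xi\in\mathcal X)$ for $x\in\mathcal X$, and $\iota(x)=0$ otherwise. As $\mathcal X$ increases, $\E\iota(\xi)\to H$. Fix $\mathcal X$ with $\E\iota(\xi)>h_2$.

Let $R\in\{R_0,2R_0,4R_0,\dots\}$ with $R\le e^{h'n}$. Put
\[
R'=\lambda R/\sqrt n,\qquad m=\lceil h_1^{-1}\log R'\rceil .
\]
Let $j_0$ be the first of the $n_S$ indices with $j/n\in S$. For large $n$ we have $m\le n_S$. With $q=\lfloor n_S/m\rfloor$, call an index $j_0+iq$, $0\le i<m$, \emph{free} if its coefficient $\xi_{j_0+iq}$ lies in $\mathcal X$. Condition on the set of free indices and on all the other coefficients. This determines $\Omega$, and
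\[
X_n=Z_n+\lambda n^{-1/2}P .
\]
Here $Z_n$ is a fixed function, and $P$ is a random element of the family $\mathcal P$ of Lemma \ref{piece}, with $\beta=j_0/n$, $\tau=qm/n$ and $K$ depending on $\mathcal X$. The function $Z_n$ only translates $\by$ and contributes a factor of modulus one. It has no effect on norms in $L^1(d\by)$.

The conditional probability of the value taken by $P$ is $\pi_P=\exp(-\sum_{i<m}\iota(\xi_{j_0+iq}))$. By Hoeffding's inequality it exceeds $e^{-h_2m}$ with probability at most $e^{-cm}$. We discard such $P$, at a cost $O(e^{-cm})$ in $L^1(d\by)$.

After rescaling $\by$, the difference $V_{2R}-V_R$ telescopes into $l$ terms. The $i$th has the kernel $\psi_{R'}$ in the $i$th variable, and $\chi_{R'}$ or $\chi_{2R'}$ in the others. Fix $(v_r,y_r)$ for $r\ne i$, and absorb the corresponding factors into the weights. The new weights satisfy
\[
|\tilde\pi_P|\le Ce^{-(h_2-(l-1)h_1)m},\qquad h_2-(l-1)h_1>h_1 .
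\]
After normalising them, Lemma \ref{piece} bounds the integral over $v_i\in J\setminus\mathcal B$ and $y_i\in\R$ by
\[
\Big(C+\sum_P|\tilde\pi_P|\Big)e^{-cm}.
\]
Integrating this over $|y_r|\le Cm$, $r\ne i$, gives $O(m^le^{-cm})$. The remaining values of the $y_r$ contribute $O(1/R')$, because $|P|=O(m)$. Thus
\[
\int_{\bJ\cap(J\setminus\mathcal B)^l}\int_{\R^l}|V_{2R}-V_R|\,d\by\,d\bv\le Ce^{-cm},
\]
with $c$ independent of $\sigma$.

Each value of $m$ arises from boundedly many $R$, and $m\ge c\sigma\log n$. Let $\bJ_n$ consist of the $\bv\in\bJ$ whose coordinates avoid all the sets $\mathcal B$ that occur. Since $\sum m^{-2}$ converges, $|\bJ\setminus\bJ_n|\to0$. Let $R_1$ be the first of the numbers $2^iR_0$ to exceed $e^{h'n}$. Fixing $\sigma$ large and summing over $R$, we obtain
\begin{equation}\label{high}
\int_{\bJ_n}\int_{\R^l}|V_{R_1}-V_{R_0}|\,d\by\,d\bv\le Cn^{-2}.
\end{equation}

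\noindent\emph{Conclusion.} Let $\varphi\in C_c^\infty(\R^l)$, and let $\Upsilon(\bx)=\int e^{\ii\omega\cdot\bx}\,d\varsigma(\omega)$ for a finite complex measure $\varsigma$ of compact support. Put
\begin{align*}
Y_n(\bv,\by)&=w^{-l}\,\E\Big[\varphi\Big(\frac{X_n(\bv)-\by}w\Big)\Upsilon\big(X_n'(\bv)\big);\ \Omega\Big],\\
Y(\bv,\by)&=\Big(\int\varphi\Big)\int\Upsilon(\bx)\,\D_\bv(\by,\bx)\,d\bx .
\end{align*}
Let $\varphi_w(\by)=w^{-l}\varphi(-\by/w)$. Since $wR_1$ grows exponentially and $\widehat\varphi$ decays rapidly, $\varphi_w*\chi_{R_1}^{\otimes l}-\varphi_w\to0$ uniformly. Hence $Y_n=\int\varphi_w*V_{R_1}\,d\varsigma+o(1)$. By (\ref{lowlim}) and (\ref{high}),
\[
Y_n=Y+e_n+e_n',
\]
where $\sup_\by|e_n(\bv,\by)|\to0$ for almost every $\bv$, and $\int_{\bJ_n}\int|e_n'|\le Cn^{-2}$. In particular $Y_n\to Y$ in measure on bounded sets.

The determinant of the linear map $\mu\mapsto M_n(\bv)$ converges, uniformly on $\bJ$, to $\det\big[\int_0^1u^{r-1}e^{-v_iu}du\big]_{i,r\le l}$. This limit does not vanish. Indeed, by Andr\'eief's formula it is the integral of $\det[u_j^{r-1}]\det[e^{-v_iu_j}]$ over $0<u_1<\dots<u_l<1$, where neither factor vanishes. A change of variables now gives
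\[
\sum_{n\ge n_0}\int_{\mathcal M_l}\int_{\bJ_n}\big|e_n'\big(\bv,-M_n(\bv)\big)\big|\,d\bv\,d\mu<\infty .
\]
So for almost every $\mu$ we have $Y_n(\bv,-M_n(\bv))\to Y(\bv,-M(\bv))$ in measure.

Choose sequences of admissible real test functions with $0\le\varphi^-\le1_A\le\varphi^+$ and $\Upsilon^-\le1_B\le\Upsilon^+$, such that $\int\varphi^\pm\to|A|$ and $\Upsilon^\pm\to1_B$ boundedly almost everywhere. For $\Upsilon^\pm$ one can take Fej\'er means of continuous functions of compact support, shifted by small constants. Since $\varphi^-\Upsilon^-\le1_A1_B\le\varphi^+\Upsilon^+$, both statements of convergence in measure pass from $Y_n$ to $U_n$. This proves (ii). Finally,
\[
\int U_n(\bv,\by)\,d\by=|A|\,\PP\big(\Omega,\ X_n'(\bv)\in B\big)\to\int U(\bv,\by)\,d\by
\]
boundedly in $\bv$, and Scheff\'e's lemma gives (i).
\end{proof}

\subsection{From values to roots}

We first find the total mass of the histogram. After that only a lower bound is needed, so the roots in the exceptional sets $\mathcal B$ never have to be estimated.

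\begin{lem}\label{mass}
For every $\mu$, each moment of $N_n(J)$ is bounded in $n$. For every $\mu$ and every $h>0$, we have $\int_\bJ\rho_{n,h}\to\int_\bJ\rho$.
\end{lem}

\begin{proof}
By (\ref{low}) and Esseen's concentration inequality, $\PP(|F_n(1)|\le\eta)\le C_\sigma\eta$ for $\eta\ge n^{-\sigma}$. If $J$ lies in the disc $|z-1|\le L$, Jensen's formula gives
\[
N_n(J)\le\log\max_{|z-1|=eL}|F_n(z)|-\log|F_n(1)| .
\]
The maximum has bounded second moment, by Cauchy's formula. Hence $\PP(N_n(J)\ge2r)\le C_\sigma e^{-r}$ for $0\le r\le\sigma\log n$. As $N_n(J)\le n$ and $\sigma$ is arbitrary, all moments are bounded.

By the central limit theorem and Montel's theorem, $F_n\to F$ in distribution as random entire functions. Almost surely the real zeros of $F$ are simple and avoid any given finite set. By Hurwitz's theorem, the numbers of real zeros in fixed intervals converge jointly in distribution, and so their mixed moments converge too. It remains to note that $\int_\bJ\rho_{n,h}$ lies between the values of $\E\prod_iN_n(\cdot)$ for intervals slightly smaller and slightly larger than the $J_i$.
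\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For (a) and (b) it suffices to show that every subsequence has a further subsequence along which
\begin{equation}\label{lower}
\liminf\rho_{n,h}(\bv)\ge\rho(\bv)\qquad\text{for almost every }\bv\in\bJ .
\end{equation}
Indeed, (\ref{lower}) gives $\int_\bJ(\rho-\rho_{n,h})_+\to0$, and Lemma \ref{mass} then gives $\mathcal E_n\to0$.

Write $\Omega=\Omega^{[0,1)}$, $\by_n=-M_n(\bv)$ and $\by_\infty=-M(\bv)$. We first find a further subsequence along which, for almost every $\bv$ and all bounded open boxes $A,B$ with rational vertices,
\begin{equation}\label{box}
\liminf w^{-l}\,\PP\big(\Omega,\ F_n(\bv)\in wA,\ X_n'(\bv)\in B\big)\ge|A|\int_B\D_\bv(\by_\infty,\bx)\,d\bx .
\end{equation}
In case (a) this follows from Proposition \ref{blocks}(ii) by a diagonal argument.

In case (b), Proposition \ref{blocks}(i) applies to both halves $S_0=[0,\frac12)$ and $S_1=[\frac12,1)$. Along a subsequence, for almost every $\bv$ and all rational boxes, $U_n^{S_r}(\bv,\cdot)\to U^{S_r}(\bv,\cdot)$ in $L^1(\R^l)$. Take rational boxes with $A_0+A_1\subset A$, and form $U_n^{S_r}$ from $A_r$ and a rational box $B_r$. By the independence of the halves,
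\begin{multline*}
w^{-l}\,\PP\big(\Omega,\ F_n(\bv)\in wA,\ (X_n^{S_0})'(\bv)\in B_0,\ (X_n^{S_1})'(\bv)\in B_1\big)\\
\ge\frac1{|A_0|}\int U_n^{S_0}(\bv,\by)\,U_n^{S_1}(\bv,\by_n-\by)\,d\by .
\end{multline*}
By Fatou's lemma, the lower limit of the right side is at least
\[
|A_1|\int_{B_0}\int_{B_1}\int_{\R^l}\D_\bv^{S_0}(\by,\bx_0)\,\D_\bv^{S_1}(\by_\infty-\by,\bx_1)\,d\by\,d\bx_1\,d\bx_0 .
\]
Sum over disjoint products $B_0\times B_1$ that exhaust $\{\bx_0+\bx_1\in B\}$ up to a null set, and let $|A_1|$ increase to $|A|$. Since $\D_\bv=\D_\bv^{S_0}*\D_\bv^{S_1}$, this gives (\ref{box}).

In both cases, exhaustion by boxes and the convergence $M_n'\to M'$ turn (\ref{box}) into
\begin{equation}\label{open}
\liminf w^{-l}\,\PP\big(\Omega,\ (F_n(\bv)/w,F_n'(\bv))\in O\big)\ge\iint_O\D_\bv\big(\by_\infty,\bx-M'(\bv)\big)\,d\by\,d\bx
\end{equation}
for every open $O\subset\R^{2l}$.

Fix such a $\bv$, and write $I(v_i)=[v_i-\theta_{n,i}w,\ v_i+(1-\theta_{n,i})w)$. In bounding the lower limit in (\ref{lower}) we may assume that $\theta_{n,i}\to\theta_i$. For small $\eta>0$ let
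\[
O=\big\{(\by,\bx):\ |x_i|>\eta,\ \ \eta-\theta_i<-y_i/x_i<1-\theta_i-\eta\ \text{ for all }i\big\}.
\]
On $\Omega$ we have $|F_n''|\le Cn^{3/2}$ throughout $J$. On the bin $I(v_i)$, the function $F_n$ therefore differs from its tangent at $v_i$ by $o(w)$. For large $n$, the event in (\ref{open}) thus forces $F_n$ to change sign in each $I(v_i)$. So
\[
\liminf\rho_{n,h}(\bv)\ge(1-2\eta)^l\int_{\min|x_i|>\eta}|x_1\cdots x_l|\;\D_\bv\big(\by_\infty,\bx-M'(\bv)\big)\,d\bx .
\]
Letting $\eta\to0$ proves (\ref{lower}), and with it (a) and (b).

For (c), choose $H<H'<lh$. By the law of large numbers, $(\xi_0,\dots,\xi_{n-1})$ lies with probability $1-o(1)$ in a set of at most $e^{H'n}$ sequences. The contribution of these sequences to $\rho_{n,h}$ is supported on a set of volume at most $n^le^{H'n}w^l=o(1)$. The other sequences contribute $o(1)$ to $\int_\bJ\rho_{n,h}$, by the moment bound in Lemma \ref{mass}. Hence $\int_\bJ\min(\rho_{n,h},\rho)\to0$, and Lemma \ref{mass} gives $\mathcal E_n\to2\int_\bJ\rho$.
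\end{proof}

\subsection{Relation to earlier work}

Weak convergence of local zero processes under a second moment assumption goes by the method used in Lemma \ref{mass}; see \cite{IKM} for trigonometric polynomials. The local universality theorems of \cite{TV,DNV,NV} allow non-identical and non-lattice coefficients, and have errors that are powers of $n$. Fluctuations for non-centred coefficients are treated in \cite{DNO}. Konyagin and Schlag \cite{KS}, Cook and Nguyen \cite{CN}, and Michelen and Yakir \cite{MY} obtain small-ball estimates or Gaussian comparisons at polynomially small scales, at points with good arithmetic properties. Our low-frequency bound (\ref{low}) is a simple instance of their differencing method.

For fixed $|t|<1$, the fine structure of $\sum\pm t^j$ is the subject of the theory of Bernoulli convolutions \cite{Sol,Hoch}. Benjamini and Solomyak \cite{BS} study the spacings of the finite sums by transversality. These methods use the geometric decay of $t^j$, which is absent in our window. Proposition \ref{flat} serves here as a substitute for transversality. An entropy threshold analogous to Theorem \ref{llt} was found over finite fields by Breuillard and Varj\'u \cite{BV}, assuming the generalised Riemann hypothesis.

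Step 1 in the proof of Proposition \ref{flat} is a variant of Mahler's discriminant argument \cite{Mah}. Steps 3 and 4 were suggested by the method of diminishing ranges in Waring's problem, and the polynomial $\Pi$ is the classical device of Prony. The use of decoupling to study projections along the moment curve is due to Gan, Guo and Wang \cite{GGW}.

\section{Examples, Discussion and Perspectives}

For random signs $H=\log2$. Take all $2^n$ polynomials with coefficients $\pm1+a/\sqrt n$, and pool their real roots in a fixed window of the variable $v$. Given $\varepsilon>0$, for almost every $a$ these roots follow (\ref{AFdens}), in the sense of Theorem \ref{main}, in bins of width $2^{-(1-\varepsilon)n}$. Their mean spacing is of order $2^{-n}$.

For $a=0$ the same holds in bins of width $2^{-(1/2-\varepsilon)n}$. Since $p_0>0$, this has a Diophantine consequence. All but a vanishing proportion of the points of $[1-L/n,1+L/n]$ lie within $2^{-(1/2-\varepsilon)n}$ of a real root of some polynomial of degree $n-1$ with coefficients $\pm1$.

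For the normalised uniform law on $\{-1,0,1\}$, the base $2$ becomes $3$. Thus the limiting profile depends only on the mean and the variance, while the resolution at which it can be seen depends, for almost every $a$, only on the entropy.

The $L^1$ convergence cannot in general be replaced by uniform convergence. For random signs with $a=0$ and $n$ even, $f_n(1)=0$ with probability of order $n^{-1/2}$. The histogram is then exponentially large on the bin that contains $v=0$.

Several questions remain open. The first is whether the null set in Theorem \ref{main}(a) is empty. For a prescribed profile, even $\mu=0$, we do not know what happens when $H/2\le lh\le H$. Theorem \ref{llt} controls almost all levels $\by$, and we reach a prescribed level by splitting the entropy between two halves of the polynomial.

The second concerns non-lattice laws, for which one expects the same threshold, with $H=\infty$ when the law is not purely atomic. The main obstacle is Step 1 in the proof of Proposition \ref{flat}, which uses the integrality of the discriminant and Dobrowolski's bound.

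Finally, it would be interesting to describe the pooled roots at the scale of their own spacing. It is also natural to ask for the corresponding threshold for the parametric correlations proposed in \cite{AF}.

\end{document}
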